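# Solving discounted Markov decision processes with few minimizations

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many minimizations over actions are needed to solve a finite Markov decision process with $s$ states, costs in $[0,1]$, discount factor $\alpha$ and horizon $H=1/(1-\alpha)$. One minimization takes a state and an arbitrary value vector, and returns a greedy action with its cost and transition probabilities. No other computation is counted. Up to logarithmic factors, value iteration uses $sH$ minimizations and cutting-plane methods use $s^2$. We give a randomized algorithm that finds an $\varepsilon$-optimal policy with $O(s^{3/2}\log^{11}(sH/\varepsilon))$ minimizations in expectation, whatever the number of actions. We also prove lower bounds. For $H\ge100$ and accuracy $H/12$, deterministic algorithms need $\Omega(sH)$ minimizations when $s\ge120H^2\log_2s$, and randomized algorithms need $\Omega(sH)$ when $s\ge300H^3$. Among bounds polylogarithmic in $H$, the exponent of $s$ is therefore at least $3/2$ without randomization, and the best exponent with randomization lies between $4/3$ and $3/2$.

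*Keywords:* Markov decision processes; Large action sets; Oracle complexity; Value iteration; Q-learning

## 1. Introduction

The Bellman equation of a Markov decision process (MDP) combines an average over next states with a minimum over actions. When the action sets are large, the minimum is an optimization problem in its own right. Value iteration and policy iteration solve one such problem per state in each iteration, and Q-learning (Watkins & Dayan, 1992) solves one per update. Bhatnagar and Babu (2008) proposed to replace this step by a gradient search over randomized policies. Their algorithms keep a Q-value and a probability for every state–action pair, so the actions must be few enough to list. When they are too numerous for this, one would like to know how much of the minimization can be avoided.

Two answers are classical. Value iteration and policy iteration reach accuracy $\varepsilon$ with $O(sH\log(H/\varepsilon))$ minimizations (Puterman, 1994). If the discount factor is not fixed, policy iteration need not even be polynomial (Zhong & Ye, 2026). Alternatively, a cutting-plane method (Vaidya, 1996) solves the linear program of the MDP with $O(s\log(sH/\varepsilon))$ separation steps. Each step may have to examine every state, so the total is quadratic in $s$. The method of Dong, Jiang, Lee, Padmanabhan, and Ye (2022) for decomposable problems is also quadratic when every state can lead to every other.

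Other fast methods read the entire list of actions. These include interior-point methods (Lee & Sidford, 2014; Liu, Song, Zhang, Zhang, & Zhou, 2023) and sampling-based methods (Jin, Karmarkar, Sidford, & Wang, 2024; Graur, Sidford, & Tu, 2026). Lower bounds matching the rate of value iteration are known for particular families of iterations (Goyal & Grand-Clément, 2023; Johnson, Pike-Burke, & Rebeschini, 2023). The closest query model is that of Nisan (2021) for bipartite matching, in which each query asks one vertex for its best neighbour at given prices. There, $O(n^{3/2})$ queries suffice on $n$ vertices.

In this paper we show that about $\sqrt s$ minimizations per state suffice for every finite discounted MDP. The bound is polylogarithmic in the horizon and the accuracy, and does not involve the number of actions. To our knowledge it is the first subquadratic bound of this kind. The algorithm is randomized, and it uses the exact cost and transition probabilities of each action that a minimization returns. We count minimizations only and make no claim about running time. We also show that value iteration uses the optimal number of minimizations, up to a constant factor, once $s$ is large relative to $H$. This holds against every algorithm that learns about actions only through minimizations, in any order of the states and with unlimited memory.

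Several ingredients come from earlier work. Sampling constraints from softmax weights that are refreshed only occasionally follows Carmon, Jambulapati, Jin, and Sidford (2021). Measuring progress by the volume of a neighbourhood of the search region is an idea from contextual search (Liu, Paes Leme, & Schneider, 2021). The log-determinant criterion comes from optimal design (Kiefer & Wolfowitz, 1960). The comparison of a directed Laplacian with its symmetrization is as in Cohen et al. (2016), and Lemma 1 is related in spirit to the localization of electrical flows (Schild, Rao, & Srivastava, 2018).

Section 2 describes the model and the algorithms, and Section 3 proves the upper bound. Section 4 proves the lower bounds on routing networks. Section 5 records what remains open.

## 2. Framework and algorithms

Let $S=\{1,\dots,s\}$ with $s\ge2$. Each state $i$ has a finite nonempty action set $U(i)$ of arbitrary size. A pair $a=(i,u)$ has a cost $g_a\in[0,1]$ and a probability vector $p_a$ on $S$. Whenever $a$ and $i$ occur in the same formula, $i$ is the state of $a$. Let $\alpha\in(0,1)$ and $H=1/(1-\alpha)$. We write $J_\pi$ for the discounted cost of a policy $\pi$ and $J^*$ for the optimal cost.

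A *minimization* takes $i\in S$ and $V\in\mathbb R^s$. It returns a pair $a$ at state $i$ that minimizes

$$g_a+\alpha\,p_a\cdot V,\tag{1}$$

together with $g_a$ and $p_a$. Ties are broken by a fixed but unknown rule. An algorithm knows $s$ and $\alpha$, and learns everything else through minimizations.

For the upper bound we give each state an auxiliary action that costs $2H$ and moves to a uniformly random state. This leaves $J^*$ unchanged, since $J^*\le H$. A minimization in the enlarged MDP requires one minimization in the original.

Let $b=(1/s,\dots,1/s)$ and let $e_i$ be the coordinate vectors. A *flow* is a vector $\nu=(\nu_a)\ge0$ with

$$\sum_a\nu_a(e_i-\alpha p_a)=b.\tag{2}$$

Flows are the discounted occupation measures of stationary randomized policies, and $\min_\nu g\cdot\nu=b\cdot J^*$ (Puterman, 1994, Section 6.9). Every flow has total mass $H$ and puts mass at least $1/s$ on each state. Put $\Delta(\nu)=g\cdot\nu-b\cdot J^*$, and fix a flow $\nu^*$ with $\Delta(\nu^*)=0$.

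### 2.1. Construction of a norm from a flow

Introduce a terminal state $0$, with $e_0=0$ and $V(0)=0$. Put $\bar p_a(0)=1-\alpha$ and $\bar p_a(j)=\alpha p_a(j)$ for $j\in S$. Define

$$\Lambda_a=\sum_{j=0}^s\bar p_a(j)(e_i-e_j)(e_i-e_j)^{\mathsf T},\qquad\Lambda(\nu)=\sum_a\nu_a\Lambda_a.$$

Fix a flow $\mu$. Let $w_i$ be its mass at state $i$, and let $P$ be the transition matrix of its policy. Set

$$L=\sum_a\mu_ae_i(e_i-\alpha p_a)^{\mathsf T}=\operatorname{diag}(w)(I-\alpha P).$$

From (2) and the definition of $\Lambda_a$,

$$L^{\mathsf T}\mathbf 1=b,\qquad\Lambda(\mu)=L+L^{\mathsf T}-\operatorname{diag}(b),\qquad\Lambda(\mu)\succeq\frac{I}{sH}.\tag{3}$$

With $\langle X,Y\rangle=\operatorname{tr}(XY)$, put

$$R_{ij}=(e_i-e_j)^{\mathsf T}\Lambda(\mu)^{-1}(e_i-e_j),\qquad t_a=\langle\Lambda(\mu)^{-1},\Lambda_a\rangle=\sum_{j=0}^s\bar p_a(j)R_{ij}>0,$$

and let $T(\nu)=\sum_a\nu_at_a$. Note that $T(\mu)=s$.

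Let $\Theta$ be the matrix with one row $(e_i-e_j)^{\mathsf T}L^{-1}/R_{ij}$ for each pair $0\le j<i\le s$. Consider the factorizations $\Theta=\Theta_1\Theta_2$ in which the rows of $\Theta_1$ have Euclidean length at most one. Choose one that minimizes the largest column length of $\Theta_2$, and define

$$\|V\|_\mu=|\Theta_2LV|.$$

Then $|V(i)-V(j)|\le R_{ij}\|V\|_\mu$ for all $i,j$. Hence $\|\cdot\|_\mu$ is a Euclidean norm, and

$$|V(i)-\alpha p_a\cdot V|\le t_a\|V\|_\mu\quad\text{for every pair }a.\tag{4}$$

The norm is computed from the actions used by $\mu$, but (4) also holds for actions that have never been seen.

### 2.2. Algorithm-1

This algorithm solves a convex feasibility problem in a Euclidean space with closed unit ball $\mathbb B$. The Gaussian width of a compact set $C$ is $\mathrm w(C)=\mathbb E\max_{x\in C}\zeta\cdot x$, where $\zeta$ is standard Gaussian. The input consists of an integer $N\ge2$ and nonempty compact convex sets $C,D$ such that

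$$s\le N^2,\qquad\operatorname{diam}D\le N^2,\qquad D\subseteq C+N\mathbb B,\qquad\mathrm w(C)\le N^2.\tag{5}$$

Each state $i$ has a finite family of 1-Lipschitz affine functions. Let $f_i$ be the maximum of these functions and zero. A *test* $(i,x,\kappa)$ returns a member $\ell$ of the $i$th family with $\ell(x)>\kappa$, or reports that there is none.

For a nonempty compact convex set $M$, let $c(M)$ be the mean of the probability density proportional to $\exp(-\operatorname{dist}(x,M)^2/2)$. For nonempty compact convex $K\subseteq D$, put

$$M(K)=N^{-1}\bigl(C\cap(K+N\mathbb B)\bigr),\qquad q(K)=N\,c(M(K)).$$

The set $M(K)$ is nonempty by (5). Let $h=1/(5N)$.

**Initialization.** Choose $y\in D$, set $K=D$, and make the tests $(i,y,N^2)$ for all $i$. If one returns a function, that function is positive throughout $D$. In this case stop and report infeasibility.

Otherwise every $f_i$ is at most $2N^2$ on $D$. For any $x\in D$, bisection over $\kappa\in\{0,h,2h,\dots,2N^2\}$ then finds a function $\ell_{i,x}$ with

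$$\ell_{i,x}(x)\ge f_i(x)-h.$$

This function is either zero or a member of the $i$th family, and finding it takes $O(\log N)$ tests.

**Rounds.** Perform $\lceil30N\ln N\rceil$ rounds as follows, where $y[z]=(1-h)y+hz$.

1. Fix $q=q(K)$ for this round, and let $z$ be the point of $K$ nearest to $q$. Compute probabilities $\omega_i$ proportional to $\exp(\ell_{i,y[z]}(y[z]))$, and keep them for the round.
2. Repeat the following $N^2$ times. Draw $i$ from $\omega$ and replace $K$ by $K\cap\{\ell_{i,y[z]}\le0\}$. If $K$ is empty, stop and report infeasibility. Otherwise replace $z$ by the point of $K$ nearest to $q$. If $|z-q|>5N$, abandon the round, keeping the current $K$ and $y$.
3. If the round was not abandoned, replace $y$ by $y[\bar z]$. Here $\bar z$ is the average of the $N^2$ points $z$ at which the draws were made.

**Verification.** Make the tests $(i,y,800\ln N)$ for all $i$. If none returns a function, return $y$. Otherwise start again.

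### 2.3. Algorithm-2

This algorithm solves the MDP to accuracy $\varepsilon$. Its parameters are

$$m=\lceil\log_2(32sH^4)\rceil,\qquad\eta=\frac1{200m},\qquad\beta_j=\frac34\,2^{-j},$$

$$N=\lceil c_0\sqrt s\,m^2\rceil,\qquad\rho=\frac{1600\ln N}{\eta},$$

where $c_0$ is a sufficiently large absolute constant. The set $\mathcal B$ always consists of the auxiliary pairs and all pairs returned so far.

Begin with one minimization at each state, using $V=0$. Let $\mu$ be the flow that uses only auxiliary actions, and set $\tau=H^2$. While $\tau>\varepsilon/(200s^2)$, perform the following *phase*, with $L$, $t_a$, $T$ and $\|\cdot\|_\mu$ defined by the current $\mu$.

1. Set $Z_0=\Lambda(\mu)/4$ and $\delta=s\tau/m$.
2. For $j=1,\dots,m$, obtain a flow $\nu_j$ from the inner loop below with $(Z,\beta,\theta)=(Z_{j-1},\beta_j,(j-1)\eta)$. Set $Z_j=Z_{j-1}+\beta_j\Lambda(\nu_j)$.
3. Replace $\mu$ by $\mu^+=(\tfrac14+\beta_m)\mu+\sum_{j=1}^m\beta_j\nu_j$, and replace $\tau$ by $\tau/2$.

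The coefficients in step 3 sum to one. After the last phase, return an optimal stationary policy $\pi$ of the MDP restricted to $\mathcal B$, together with $J_\pi$.

**Inner loop.** Put $c_a=g_a+\theta\tau t_a$ and

$$\Phi_{Z,\beta,\theta}(\nu)=c\cdot\nu-\frac\tau\beta\bigl[\ln\det(Z+\beta\Lambda(\nu))-\ln\det Z\bigr].$$

Let $\Phi(\mathcal B)$ be the minimum of this function over flows supported on $\mathcal B$. For $V\in\mathbb R^s$ and symmetric $X\succ0$, define

$$\psi(X)=\frac{\langle X,Z\rangle-s-\ln\det(XZ)}{\beta}\ge0,$$

$$\varphi_a(V,X)=V(i)-\alpha p_a\cdot V-c_a+\tau\langle X,\Lambda_a\rangle.$$

Run Algorithm-1 on the pairs $(V,X)$, with the affine functions $\ell_a=\rho\varphi_a/(2\tau t_a)$ grouped by state. The norm is

$$|(V,X)|^2=\rho^2\Bigl(\tau^{-2}\|V\|_\mu^2+\|\Lambda(\mu)^{1/2}X\Lambda(\mu)^{1/2}\|_F^2\Bigr),$$

where $\|\cdot\|_F$ is the Frobenius norm. The domain is

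$$D=\bigl\{(V,X):0\prec X\preceq Z^{-1},\ \ b\cdot V-\tau\psi(X)\ge\Phi(\mathcal B)-\delta,\ \ \varphi_a(V,X)\le0\ \text{for }a\in\mathcal B\bigr\},$$

with $\mathcal B$ as it stands at the start of the run. With $r_i=\sum_{a\text{ at }i}\mu_ac_a$, take

$$C=\bigl\{(L^{-1}(r-x),0):x\ge0,\ \mathbf 1\cdot x\le225s\tau\bigr\}.$$

If Algorithm-1 reports infeasibility, repeat with the enlarged $\mathcal B$. If it returns a point, return a flow attaining $\Phi(\mathcal B)$.

Each test costs one minimization. To see this, put $Y=\tau(\theta+2\kappa/\rho)\Lambda(\mu)^{-1}-\tau X$. The inequality $\ell_a(V,X)>\kappa$ is equivalent to

$$g_a+\alpha p_a\cdot V'<V(i)-(1-\alpha)Y_{ii},\qquad V'(j)=V(j)+(e_i-e_j)^{\mathsf T}Y(e_i-e_j).$$

It therefore suffices to minimize (1) at $(i,V')$.

## 3. Convergence analysis

Besides linear programming duality, we use three published facts.

**(F1)** For a real matrix $\Theta$, consider the factorizations $\Theta=\Theta_1\Theta_2$ in which the rows of $\Theta_1$ have length at most one. The smallest possible value of the largest column length of $\Theta_2$ equals the maximum, over probability vectors $\omega$ and $\sigma$, of the sum of the singular values of $\operatorname{diag}(\omega)^{1/2}\Theta\operatorname{diag}(\sigma)^{1/2}$ (Lee, Shraibman, & Špalek, 2008).

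**(F2)** Under a log-concave probability density, every closed half-space containing the mean has probability at least $1/e$ (Lovász & Vempala, 2007).

**(F3)** For a nonempty compact convex set $M$, the Wills functional

$$W(M)=\frac{\int e^{-\operatorname{dist}(x,M)^2/2}\,dx}{\int e^{-|x|^2/2}\,dx}=\mathbb E\exp\max_{x\in M}\bigl(\zeta\cdot x-\tfrac12|x|^2\bigr)$$

satisfies $W(M)\le e^{\mathrm w(M)}$ (Vitale, 1996). It is clear that $W\ge1$ and that $W$ is monotone under inclusion.

We first show that the norm of Section 2.1 is small on the directions that generate $C$.

**Lemma 1.** *For every flow $\mu$ and every $k\in S$,*

$$\|L^{-1}e_k\|_\mu\le\Gamma:=6(1+\ln s).$$

**Proof.** By (3), $L^{\mathsf T}=\operatorname{diag}(w)(I-\widetilde P)$, where $\widetilde P\ge0$ has row sums less than one. Call the killed Markov chain with matrix $\widetilde P$ the reversed chain.

For $A\subseteq S$, let $G^A$ be the inverse of the principal submatrix of $L$ on $S\setminus A$, extended by zeros to $A\cup\{0\}$. On $S\times S$, the rows of $I-LG^A$ outside $A$ vanish. Thus $L^{-1}-G^A$ has rank at most $|A|$. Let $\Theta^A$ be defined like $\Theta$, with $G^A$ in place of $L^{-1}$.

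Fix a pair $i\ne j$, and put $x=e_i-e_j$ and $y_k=G^A_{ik}-G^A_{jk}$. Then $y$ vanishes on $A\cup\{0\}$, and $(L^{\mathsf T}y)_k=x_k$ for $k\in S\setminus A$. The number $w_kG^A_{ik}$ is the expected discounted number of visits to $k$ from $i$ before entering $A$, under $P$. It is largest when $i=k$. Therefore $y_i\ge0\ge y_j$.

By (3), $x\cdot y=y^{\mathsf T}L^{\mathsf T}y\ge\tfrac12y^{\mathsf T}\Lambda(\mu)y$. By the Cauchy–Schwarz inequality, $(x\cdot y)^2\le R_{ij}\,y^{\mathsf T}\Lambda(\mu)y$. Hence $y_i-y_j\le2R_{ij}$. Since $y$ is harmonic for the reversed chain outside $A\cup\{i,j\}$,

$$|\Theta^A_{(i,j),k}|\le2\Pr_k\bigl(\text{the reversed chain visits }\{i,j\}\cap S\text{ strictly before }A\bigr).\tag{6}$$

Now fix probability vectors $\omega$ on the rows and $\sigma$ on the columns. Draw $n\ge0$ pairs independently from $\omega$, and let $A$ be the set of their nonzero endpoints. For any fixed trajectory, a further independent pair is visited strictly before all these $n$ pairs with probability at most $1/(n+1)$, by symmetry. Thus (6) gives

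$$\mathbb E\,\bigl\|\operatorname{diag}(\omega)^{1/2}\Theta^A\operatorname{diag}(\sigma)^{1/2}\bigr\|_F^2\le\frac4{n+1}.$$

The matrix $\Theta-\Theta^A$ has rank at most $2n$. The singular values $\lambda_1\ge\dots\ge\lambda_s$ of $\operatorname{diag}(\omega)^{1/2}\Theta\operatorname{diag}(\sigma)^{1/2}$ therefore satisfy $\sum_{l>2n}\lambda_l^2\le4/(n+1)$. Taking $n=\lfloor l/4\rfloor$ gives $(l/2)\lambda_l^2\le16/l$, so $\lambda_l\le6/l$. By (F1), every column of $\Theta_2$ has length at most $\Gamma$. Finally, $\|L^{-1}e_k\|_\mu=|\Theta_2e_k|$. □

The next lemma limits the number of abandoned rounds.

**Lemma 2.** *If $M'\subseteq M$ are nonempty compact convex sets and $\operatorname{dist}(c(M),M')\ge4$, then $W(M')\le0.9\,W(M)$.*

**Proof.** Choose a unit vector $v$ with $v\cdot(x-c(M))\le-4$ on $M'$. Let $f(x)=\operatorname{dist}(x,M)^2/2$, let $\xi$ have density proportional to $e^{-f}$, and let $\xi'$ be the point of $M$ nearest to $\xi$.

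The gradient of $f$ is 1-Lipschitz, and $\nabla f(\xi)=\xi-\xi'$. Integration by parts along lines parallel to $v$ gives

$$\mathbb E\,(v\cdot(\xi-\xi'))^2=\mathbb E\,\partial_v^2f(\xi)\le1.$$

By (F2) and Chebyshev's inequality, $v\cdot(\xi'-c(M))\ge-2$ with probability at least $1/e-1/4$. On this event $\operatorname{dist}(\xi',M')\ge2$. The projection inequality gives

$$\operatorname{dist}(\xi,M')^2\ge\operatorname{dist}(\xi,M)^2+\operatorname{dist}(\xi',M')^2.$$

Consequently $W(M')/W(M)\le1-(1/e-1/4)(1-e^{-2})<0.9$. □

**Lemma 3.** *Under (5), Algorithm-1 makes $O(N^3\log^2N)$ tests in expectation. Either it returns $y\in D$ with $\max_if_i(y)\le800\ln N$, or the functions it has received are simultaneously nonpositive at no point of $D$.*

**Proof.** The statement about the output follows from the stopping rules. One attempt makes $O(N^3\log^2N)$ tests. It therefore suffices to show that an attempt ends in a restart with probability at most $1/2$.

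By (F3) and (5), $1\le W(M(K))\le e^N$, and this quantity never increases during an attempt. When a round is abandoned, $\operatorname{dist}(q,K)>5N$, so $\operatorname{dist}(q/N,M(K))\ge4$. By Lemma 2, at most $10N$ rounds are abandoned. Lemma 2 with $M'=M$ also shows that $|z-q|\le5N$ at the start of every round.

Consider one round, and let $z_1,z_2,\dots$ be the points at which draws are made. The sets $K$ are nested, so the projection inequality gives

$$|z_l-q|^2\ge|z_k-q|^2+|z_l-z_k|^2\qquad(k<l).\tag{7}$$

In particular, $|y[z_k]-y[z_1]|\le5Nh=1$.

Define the convex function $F(x)=\ln\sum_ie^{f_i(x)}$. Fix $z=z_k$, and write $\ell_i=\ell_{i,y[z]}$ and $\gamma_i=\exp(f_i(y[z])-F(y[z]))$. The Lipschitz property gives $\gamma_i\le e^{2+h}\omega_i\le9\omega_i$. Let $\mathcal H\le\ln s$ be the entropy of $\gamma$. We have $\sum_i\gamma_if_i(x)+\mathcal H\le F(x)$ for all $x$, with equality at $x=y[z]$. Therefore

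$$\begin{aligned}
F(y[z])&\le h+(1-h)\sum_i\gamma_i\ell_i(y)+h\sum_i\gamma_i\ell_i(z)+\mathcal H\\
&\le(1-h)F(y)+h\,(1+\ln s+9u_k),
\end{aligned}\tag{8}$$

where $u_k=\sum_i\omega_i\max(\ell_i(z_k),0)$.

The number $u_k$ is the conditional mean of the violation $\kappa_k=\max(\ell_i(z_k),0)$ at the drawn state. Unless this draw empties $K$, the point $z$ moves by at least $\kappa_k$. By the projection inequality, as in (7), the sum of $\kappa_k^2$ over draws that neither stop the algorithm nor abandon the round is at most $25N^2$. There is at most one other draw, and its violation is at most $2N^2$. Thus $\sum_k\kappa_k\le7N^2$, and $\bar u=N^{-2}\sum_ku_k$ has expectation at most $7$.

For a completed round, averaging (8) gives

$$F(y[\bar z])\le(1-h)F(y)+h(1+\ln s+9\bar u).$$

An attempt that reaches verification has completed at least $15N\ln N$ rounds. Initially $F(y)\le N^2+\ln s\le N^3$. At verification, therefore,

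$$\max_if_i(y)\le F(y)\le2+\ln s+9h\sum_{\text{rounds}}\bar u.$$

The right side is defined even if the attempt stops early. Its expectation is at most $2+2\ln N+63h\lceil30N\ln N\rceil\le400\ln N$. Markov's inequality completes the proof. □

We turn to Algorithm-2. For the analysis it is convenient to use

$$\Psi_{Z,\beta,\theta}(\nu)=b\cdot J^*-\Phi_{Z,\beta,\theta}(\nu)=\frac\tau\beta\ln\frac{\det(Z+\beta\Lambda(\nu))}{\det Z}-\Delta(\nu)-\theta\tau T(\nu).$$

**Lemma 4.** *Suppose that $\Delta(\mu)\le200s\tau$, $Z\succeq\Lambda(\mu)/4$, $0\le\theta\le1$, and $\Psi_{Z,\beta,\theta}\le23s\tau$ on all flows. Then the inner loop runs Algorithm-1 at most $224m+1$ times, always on valid input. The flow $\hat\nu$ that it returns satisfies*

$$\Psi_{Z,\beta,\theta}(\hat\nu)\ge\max_\nu\Psi_{Z,\beta,\theta+\eta}(\nu)-\delta.\tag{9}$$

**Proof.** For every flow $\nu$ and every $X\succ0$,

$$\frac1\beta\ln\frac{\det(Z+\beta\Lambda(\nu))}{\det Z}\le\langle X,\Lambda(\nu)\rangle+\psi(X),$$

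with equality at $X=(Z+\beta\Lambda(\nu))^{-1}\preceq Z^{-1}$. Together with (2), this gives

$$\Phi_{Z,\beta,\theta}(\nu)\ge b\cdot V-\tau\psi(X)-\sum_a\nu_a\varphi_a(V,X).\tag{10}$$

Let $\nu$ attain $\Phi(\mathcal B)$, and take the $X$ that gives equality. By first-order optimality, $\nu$ minimizes the linear cost with coefficients $c_a-\tau\langle X,\Lambda_a\rangle$ over flows on $\mathcal B$. Linear programming duality then supplies $V$ with

$$\varphi_a(V,X)\le0\quad(a\in\mathcal B),\qquad b\cdot V-\tau\psi(X)=\Phi(\mathcal B).\tag{11}$$

In particular, $D$ is nonempty. The flow $\mu$ is supported on $\mathcal B$, and $c\cdot\mu\le g\cdot\mu+s\tau$. The hypotheses therefore imply

$$c\cdot\mu-224s\tau\le\Phi(\mathcal B)\le c\cdot\mu.\tag{12}$$

We next check the input to Algorithm-1. Let $(V,X)\in D$. Summing $\mu_a\varphi_a\le0$ over the pairs at each state gives $LV\le r$. By (3), (12) and $\psi\ge0$,

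$$\mathbf 1\cdot(r-LV)=c\cdot\mu-b\cdot V\le225s\tau.$$

Thus $(V,0)\in C$. It follows that $\psi(X)$ is bounded on $D$, so $X$ stays away from singular matrices and the convex set $D$ is compact. Since $X\preceq4\Lambda(\mu)^{-1}$, we have $|(0,X)|\le4\rho\sqrt s$.

By Lemma 1, $C$ is a simplex whose $s+1$ vertices lie within distance $225s\Gamma\rho$ of one of them. Hence

$$\mathrm w(C)\le225s\Gamma\rho\sqrt{2\ln(s+1)},\qquad\operatorname{diam}D\le450s\Gamma\rho+8\rho\sqrt s.$$

Here $\Gamma$ and $\ln(s+1)$ are $O(m)$, and $\rho=O(m^2\ln c_0)$. Conditions (5) therefore hold if $c_0$ is large enough. Each $\ell_a$ is 1-Lipschitz, by (4) and the inequality

$$|\langle X,\Lambda_a\rangle|\le t_a\|\Lambda(\mu)^{1/2}X\Lambda(\mu)^{1/2}\|_F,$$

which holds for all symmetric $X$.

If Algorithm-1 reports infeasibility, then (11), applied to the enlarged $\mathcal B$, shows that $\Phi(\mathcal B)$ has fallen by more than $\delta$. By (12), this happens at most $224m$ times. If Algorithm-1 returns a point of $D$, then $\varphi_a\le\eta\tau t_a$ there for every $a$, by the choice of $\rho$. In that case (10) gives

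$$\Phi_{Z,\beta,\theta}(\nu)+\eta\tau T(\nu)\ge\Phi(\mathcal B)-\delta$$

for all flows $\nu$. This is (9). □

Call a flow $\mu$ *$\tau$-central* if

$$\Delta(\mu)-\Delta(\nu)+\tau\langle\Lambda(\mu)^{-1},\Lambda(\nu)\rangle\le200s\tau\quad\text{for every flow }\nu.\tag{13}$$

The halving weights $\beta_j$ are chosen so that a phase preserves this property, although each inner problem is solved only coarsely.

**Lemma 5.** *If $\mu$ is $\tau$-central at the start of a phase, then the hypotheses of Lemma 4 hold throughout the phase, and $\mu^+$ is $(\tau/2)$-central.*

**Proof.** Condition (13) implies

$$\Delta(\mu)\le200s\tau,\qquad\tau T(\nu)\le200s\tau+\Delta(\nu).\tag{14}$$

In particular, $\Psi_{Z,\beta,\theta}(\nu^*)\ge-s\tau$ whenever $\theta\le m\eta=1/200$. Apply $\ln(1+3x)\le\ln600+x/200$ to the eigenvalues of $\Lambda(\mu)^{-1}\Lambda(\nu)$ and use (14). This gives

$$\tau\ln\frac{\det(Z_0+\beta_0\Lambda(\nu))}{\det Z_0}\le7.5\,s\tau+\frac{\Delta(\nu)}{200}.\tag{15}$$

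Define $v_j=\max_\nu\Psi_{Z_j,\beta_j,j\eta}(\nu)$. By (15), $v_0\le10s\tau$. We show by induction that

$$v_j\le10s\tau+j\delta/2\le11s\tau.$$

The function $\Psi$ is nonincreasing in $\theta$, and nonincreasing in $Z$ in the semidefinite order. It also satisfies the identity

$$2\,\Psi_{Z,2\beta,\theta}\Bigl(\frac{\nu+\nu'}2\Bigr)=\Psi_{Z,\beta,\theta}(\nu)+\Psi_{Z+\beta\Lambda(\nu),\beta,\theta}(\nu').\tag{16}$$

Use (16) with $(Z,\beta,\theta)=(Z_{j-1},\beta_j,(j-1)\eta)$. The left side is then at most $2v_{j-1}$. Taking $\nu'=\nu^*$ shows that $\Psi_{Z,\beta,\theta}\le23s\tau$, so Lemma 4 applies at step $j$. Next take $\nu=\nu_j$, and let $\nu'$ attain $v_j$. By (9) and monotonicity, the two terms on the right are at least $v_j-\delta$ and $v_j$. Hence $v_j\le v_{j-1}+\delta/2$, which completes the induction.

To bound the cost of $\mu^+$, put $\Sigma=\sum_{j=1}^m\beta_j\Delta(\nu_j)$. By (9), the value of $\Psi$ achieved at step $j$ is at least $-2s\tau$. Multiplying by $\beta_j$ and summing gives

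$$\Sigma\le\tau\ln\frac{\det Z_m}{\det Z_0}+1.5\,s\tau.$$

Now apply (15) to the flow $(\sum_{j=1}^m\beta_j\nu_j+\beta_m\nu^*)/\beta_0$. We obtain $\Sigma\le9s\tau+\Sigma/150$, so $\Sigma\le10s\tau$. Since $\beta_m\le1/32$, it follows that $\Delta(\mu^+)\le67s\tau$.

Finally, fix a flow $\nu$ and put $x=\langle Z_m^{-1},\Lambda(\nu)\rangle$. By (3) and $\operatorname{tr}\Lambda_a\le2$, we have $x\le8sH^2$. The choice of $m$ then gives

$$\frac1{\beta_m}\ln\frac{\det(Z_m+\beta_m\Lambda(\nu))}{\det Z_m}\ge x-\frac{\beta_mx^2}2\ge x-s.$$

Combining this with $v_m\le11s\tau$ and (14) yields $\tau x\le13s\tau+2\Delta(\nu)$. Since $\Lambda(\mu^+)\succeq Z_m$,

$$\Delta(\mu^+)-\Delta(\nu)+\frac\tau2\langle\Lambda(\mu^+)^{-1},\Lambda(\nu)\rangle\le74s\tau\le200s\,\frac\tau2.$$

This is the required centrality. □

**Theorem 1.** *For every MDP as in Section 2 and every $\varepsilon\in(0,1]$, Algorithm-2 halts with probability one. It returns a stationary policy $\pi$ of the original MDP, together with its cost, such that*

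$$J^*(i)\le J_\pi(i)\le J^*(i)+\varepsilon\qquad(i\in S).$$

*The expected number of minimizations is $O\bigl(s^{3/2}\log^{11}(sH/\varepsilon)\bigr)$, with an absolute implied constant.*

**Proof.** The initial flow puts mass $H/s$ on each auxiliary pair, so

$$\Lambda(\mu)=\frac Hs\Bigl[(1-\alpha)I+2\alpha\Bigl(I-\frac{\mathbf 1\mathbf 1^{\mathsf T}}s\Bigr)\Bigr].$$

Hence $R_{ij}\le2s/H$ for $i,j\in S$, and $R_{i0}\le1+s/H$. Thus $t_a\le3s/H$ for every pair, and $T(\nu)\le3s$ for every flow. Also $\Delta(\mu)\le2H^2$. The initial flow is therefore $H^2$-central.

By Lemma 5, the final flow satisfies $\Delta(\mu)\le200s\tau\le\varepsilon/s$. It is supported on $\mathcal B$, so $b\cdot J_\pi\le g\cdot\mu$. Consequently

$$\sum_i\bigl(J_\pi(i)-J^*(i)\bigr)\le\varepsilon,$$

and every term is nonnegative. The set $\mathcal B$ contains an original action at each state. Hence $J_\pi\le H$, and $\pi$ uses no auxiliary action.

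There are $O(\log(sH/\varepsilon))$ phases. By Lemma 4, each makes $O(m^2)$ runs of Algorithm-1. By Lemma 3, each run uses $O(N^3\log^2N)=O(s^{3/2}m^8)$ minimizations in conditional expectation. Since $m=O(\log(sH))$, the bound follows. □

## 4. Lower bounds on routing networks

The hard instances describe the delivery of a packet. State $1$ is the destination, and is absorbing with cost zero. Every action at another state costs one. A *link* sends the packet to a specified state. A *group* sends it to a uniformly random member of a specified set of $B$ states. No auxiliary actions are present. We write $Y=H-J^*$, so that $Y(1)=H$, $0\le Y\le H$, and

$$Y(i)=\alpha\max_{a\text{ at }i}p_a\cdot Y\qquad(i\ne1).$$

The results concern the estimation of $J^*$. They also cover algorithms that return a near-optimal policy made of actions they have received, since the cost of such a policy can be computed without further minimizations.

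### 4.1. Deterministic algorithms

**Theorem 2.** *Let $d\ge1$ be an integer, and suppose that $s\ge40\,dH\alpha^{-d}\log_2s$. Consider a deterministic algorithm that makes at most $d\lfloor s/8\rfloor$ minimizations and returns an estimate $\hat J$. There is an MDP with $s$ states and at most $s^2$ pairs, and a tie-breaking rule, for which*

$$\|\hat J-J^*\|_\infty\ge\alpha^dH/4.$$

**Proof.** Put $B=\lceil4H\alpha^{-d}\log_2s\rceil$, so that $dB\le s/8$. We build the MDP while answering the algorithm. Initially each state other than $y_0=1$ has only a link to itself. Pad the run if necessary, and divide it into $d$ stages of $\lfloor s/8\rfloor$ minimizations.

In stage $l$, answer a request $(i,V)$ with $i\ne1$ as follows. Add to $U(i)$ the group formed by the $B$ smallest entries of $V$ outside $\{y_0,\dots,y_{l-1}\}$. Then return the best action in $U(i)$, preferring the oldest in a tie. Groups are counted with multiplicity.

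At the end of stage $l$, call a state eligible if it satisfies four conditions:

- It is not among $y_0,\dots,y_{l-1}$.
- It was not queried in this stage.
- None of its groups contains $y_{l-1}$.
- It belongs to at most $s/8$ of the groups created so far.

These conditions exclude at most $d$, $s/8$, $s/8$ and $dB$ states, respectively. For the third count, $y_0$ belongs to no group, while any later $y_{l-1}$ was eligible when chosen and belongs to no subsequent group. At least $s/2$ states are thus eligible.

Give each group the weight $2^k$, where $k$ is the number of chosen states $y_j$ that it contains. By averaging, some eligible state can be chosen as $y_l$ while multiplying the total weight by at most $1+2B/s$. Choose it, and add the link $y_l\to y_{l-1}$. Each new group has weight one, so the final total weight is at most

$$d\,(s/8)(1+2B/s)^d\le s^2.$$

Every group therefore contains at most $2\log_2s$ chosen states.

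All earlier answers remain valid. A later group is drawn from a subset of the states available earlier, so it cannot beat the group created for an earlier request. Every request at $y_l$ that preceded its new link was made before $y_{l-1}$ was chosen, and produced a group omitting $y_{l-1}$. For such a request, $V(y_{l-1})$ is at least the average of $V$ over that group.

Let $\chi$ be the maximum of $Y$ over unchosen states. Then

$$\chi\le\alpha\Bigl(\chi+\frac{2H\log_2s}{B}\Bigr),\qquad\text{so}\qquad\chi\le\frac{\alpha^dH}2.$$

In the final MDP, $Y(y_d)\ge\alpha^dH$. If the last link is omitted, all answers are unchanged, and the same estimate gives $Y(y_d)\le\alpha^dH/2$. The algorithm errs by at least $\alpha^dH/4$ on one of these two MDPs. □

### 4.2. Randomized algorithms

**Theorem 3.** *Let $d\ge100$ be an integer, and suppose that $s\ge100\,dH^2\alpha^{-d}$. Consider a randomized algorithm that makes at most $sd/2000$ minimizations and returns an estimate $\hat J$. There is an MDP with $s$ states, and a tie-breaking rule, for which*

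$$\Pr\bigl(\|\hat J-J^*\|_\infty\ge\alpha^dH/4\bigr)\ge\tfrac12.$$

*Its action sets are finite, but exponentially large in $H^2\alpha^{-d}$.*

**Proof.** Put $B=\lceil2H^2\alpha^{-d}\rceil$. Then $dB\le s/16$ and $B\ge d+H+1$. Let $\sigma$ be a uniformly random permutation of $S$. Each state $i\ne1$ has all groups of size $B$, and one link, to $\sigma(i)$. Ties are broken in favour of groups, by a rule independent of $\sigma$. By averaging, it suffices to treat a deterministic algorithm against this random MDP.

*Reduction to a search problem.* A *probe* $(i,A)$, with $|A|\le B$, reveals $\sigma(i)$ if it lies in $A$, and otherwise reports that it does not. A minimization at $(i,V)$ is simulated by the probe in which $A$ consists of the $B$ smallest entries of $V$.

Let $k(i)$ be the number of $\sigma$-steps from $i$ to state $1$, possibly infinite. Let $\chi$ be $\alpha$ times the largest average of $Y$ over a group. Then $Y(i)=\max(\chi,\alpha^{k(i)}H)$. Each finite value of $k$ occurs at most once, so $\chi\le\alpha(\chi+H^2/B)$. Hence $\chi\le\alpha^dH/2$.

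Suppose that $\|\hat J-J^*\|_\infty<\alpha^dH/4$. The set

$$A=\{i:H-\hat J(i)>3\alpha^dH/4\}$$

then contains every state with $k(i)\le d$, and only states with $k(i)<d+H$. Thus $|A|\le B$, and the probes $(i,A)$ for $i\in A$ reveal the link of every state with $1\le k(i)\le d$. The cycle of $\sigma$ through state $1$ has length at most $d$ with probability $d/s\le0.01$. It therefore suffices to show that, with $Q\le sd/1000$ probes, the probability of revealing a path of $d$ links into state $1$ is at most $0.4$.

*Additional information.* A row $i$ is *open* if $\sigma(i)$ is unrevealed, and a column $j$ is open if $\sigma^{-1}(j)$ is unrevealed. A pair $(i,j)$ has been *tried* if some probe $(i,A)$ had $j\in A$. The *head* is the open column reached by following revealed links backwards from state $1$. After each probe we make the following disclosures, one at a time, until none is due:

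- Reveal the link of an open row with at least $s/16$ tried pairs.
- Reveal the link into an open column, other than the head, with at least $s/16$ tried pairs.
- Reveal the link into the head if at least $s/16$ probes have been made since it became the head.

Stop the experiment if at least $s/2$ links are revealed, or if the cycle through state $1$ is fully revealed.

Until then, more than $s/2$ rows are open. Each open row has at most $s/8$ tried pairs, and each open column has at most $s/8+2$. Conditionally on the history, $\sigma$ is uniform among the consistent permutations. We claim that, for open $i$ and $j$,

$$\Pr(\sigma(i)=j\mid\text{history})\le5/s.\tag{17}$$

Given a consistent permutation with $\sigma(i)=j$, there are at least $s/4-3$ other open rows whose image can be exchanged with that of $i$ without creating a tried pair. The original permutation can be recovered from the result. The probability is thus at most $1/(s/4-2)$, which proves (17).

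Let $n_1$ be the total number of revealed links, and let $n_2$ be the number of states that serve as the head. The first two kinds of disclosure each occur at most $16QB/s$ times, and the third at most $16Q/s\le0.016d$ times. By (17),

$$\mathbb En_1\le53QB/s\le s/250.$$

A probe or a row disclosure changes the head with probability at most $5/s$. A disclosure of the second kind never changes it. Therefore

$$\mathbb En_2\le1+\frac{5Q}s+\frac{5\,\mathbb En_1}s+0.016d\le1.02+0.021d.$$

*Growth of the revealed path.* For an open row $i$, let $\lambda(i)$ be the number of states on the revealed path ending at $i$, capped at $d$. It does not decrease while $i$ is open, and its sum over open rows is at most $s$. Whenever a link from $i$ into the head is revealed, add the value that $\lambda(i)$ had just before to a score. Revealing a path of $d$ links into state $1$ requires a score of at least $d$.

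By (17), a head disclosure contributes at most $5$ in conditional expectation. A row disclosure contributes at most $5d/s$. A probe contributes at most $5\lambda(i)/s$, and only if it tries row $i$ against the current head for the first time.

For a fixed head, consider the rows tried against it while it is the head. Those that close during this period have $\lambda(i)\le d$. The values of $\lambda$ at the others sum to at most $s$. Summing over heads, the total of $\lambda(i)$ over contributing probes is at most $dn_1+sn_2$. The expected score is consequently at most

$$5(0.016d)+\frac{10d}s\,\mathbb En_1+5\,\mathbb En_2\le5.1+0.225d\le0.3d.$$

By Markov's inequality, the score reaches $d$ with probability at most $0.3$. The experiment is stopped at $s/2$ links with probability at most $0.008$. The sum is less than $0.4$. □

Value iteration started from the constant $H/2$ has error less than $\alpha^dH/4$ after $d+\lceil H\rceil$ sweeps. For $d\ge H$, it is therefore optimal up to a constant factor under the hypotheses of either theorem, within the corresponding class of algorithms.

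Now let $H\ge100$ and $d=\lceil H\rceil$, so that $\alpha^d\ge0.36$. Accuracy $H/12$ then requires $\Omega(sH)$ minimizations of a deterministic algorithm when $s\ge120H^2\log_2s$, and of a randomized algorithm when $s\ge300H^3$. Taking $H$ as large as these conditions allow gives the lower bounds $\Omega(s^{3/2}/\sqrt{\log s})$ and $\Omega(s^{4/3})$, respectively.

## 5. Conclusions

When minimizations return the cost and transition probabilities of a greedy action, about $\min(H,\sqrt s)$ of them per state suffice to solve a discounted MDP, up to logarithmic factors. Value iteration achieves the first term and Algorithm-2 achieves the second, for action sets of any finite size. The first term cannot be improved when the number of states is large relative to the horizon. The lower bounds do not apply to methods that can list or sample the actions directly.

The optimal exponent for long horizons is not settled here. For randomized algorithms it lies between $4/3$ and $3/2$, and for deterministic algorithms between $3/2$ and $2$. The only randomness in Algorithm-2 is the choice of states in Algorithm-1, and removing it at comparable cost would close the second gap. The constants and logarithmic factors are large, and the intermediate computations are assumed exact. An efficient implementation, and a version in which a minimization returns only a simulator of the chosen action, remain to be found.
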